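# Tight thresholds for proximal gradient methods with warm-started inner loops

Claude

*Autonomous unpublished manuscript*

## Abstract

When a proximal operator has no closed form, it is usually approximated by a few iterations of a dual solver, started from its previous output. Chen and Loris proved convergence for a scheme of this kind without momentum, and left the accelerated case open. In this work, we determine *exactly* how much progress the inner loop must make. Suppose that each inner loop multiplies its initial suboptimality by at most $\epsilon$. If $\epsilon\le 1/49$, then unmodified FISTA keeps its $\mathcal O(1/k^2)$ rate and its iterates converge. If $\epsilon>1/49$, it can diverge exponentially. With a constant momentum $\beta\in[0,1)$, convergence is guaranteed if and only if $\epsilon<(3+4\beta)^{-2}$. The analysis treats warm starting as an error feedback mechanism, with the inner solver in the role of the compressor.

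## 1 Introduction

Many problems in imaging and statistical learning take the form

$$\min_{x\in\mathbb R^d}\ \{F(x):=f(x)+g(x)\},\qquad g(x):=h(Kx), \tag{1}$$

where $f$ is smooth, $h$ is simple and $K$ is a matrix. Total variation and the generalized lasso are standard examples. The accelerated proximal gradient method, FISTA [1, 3], solves (1) at the rate $\mathcal O(1/k^2)$. However, it needs $\mathrm{prox}_{\eta g}(w)$, which is rarely available. The usual remedy [2] is an inner loop that maximizes the dual function

$$\psi(w,u):=\langle u,Kw\rangle-h^*(u)-\tfrac\eta2\|K^\top u\|^2 \tag{2}$$

over $u$. We write $D(w,u):=\sup_{u'}\psi(w,u')-\psi(w,u)$ for the inner suboptimality. Consecutive inner problems are close to each other, so it is natural to start each one from the previous answer. This gives Algorithm 1.

> **Algorithm 1: Nested proximal gradient method with warm starts**
>
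> **initialization:** $x_0\in\mathbb R^d$, $u_0\in\operatorname{dom}h^*$, step size $\eta>0$, momenta $(\beta_k)_{k\ge1}$. Set $y_0=x_0$, $w_0=y_0-\eta\nabla f(y_0)$ and $x_1=w_0-\eta K^\top u_0$.
>
> **for** $k=1,2,\dots$
> 1. Set $y_k=x_k+\beta_k(x_k-x_{k-1})$ and $w_k=y_k-\eta\nabla f(y_k)$.
> 2. Run the inner solver on $\psi(w_k,\cdot)$, starting from $u_{k-1}$. Call its output $u_k$.
> 3. Set $x_{k+1}=w_k-\eta K^\top u_k$.

FISTA corresponds to $\beta_k=\frac{k-1}{k+2}$. We require a single property of the inner solver.

**Assumption 1 (Contractive inner loop).** For some $\epsilon\in[0,1)$ and all $k\ge1$,

$$D(w_k,u_k)\le\epsilon\,D(w_k,u_{k-1}). \tag{3}$$

A fixed number of iterations of a solver with a uniform linear rate satisfies (3). The assumption does not say that the errors tend to zero. An inner error moves the next point $w_{k+1}$, which degrades the next warm start, and momentum amplifies this loop.

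Chen and Loris [6] showed that, without momentum, warm starts can replace increasingly accurate inner solves. In their conclusion, they list the convergence of nested methods of Nesterov type as an open problem. This leads to the following questions.

> Does warm starting preserve the accelerated rate, and do the iterates converge?
>
> How much progress must each inner loop make?
>
> How does this requirement depend on the momentum?

Our starting point is the tight analysis of error feedback by Berg Thomsen, Taylor and Dieuleveut [7]. That work concerns compressed communication, but its model of a compressor has the same structure as (3).

**Contributions.**

1. We prove that FISTA with warm starts has the rate $\mathcal O(1/k^2)$ and convergent iterates whenever $\epsilon\le1/49$. The step size and momentum are the standard ones, and no strong convexity is needed.
2. We prove convergence for a constant momentum $\beta$ whenever $\epsilon<(3+4\beta)^{-2}$.
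3. We show that both conditions are exact, including their boundary cases.
4. We answer the question of Chen and Loris for Algorithm 1 in both directions. No fixed number of inner gradient steps works on all problems. For polyhedral regularizers, an explicit number of inner iterations, depending only on the regularizer, always works.

**Paper outline.** Section 2 reviews earlier work and sets up the analysis. Section 3 states the results, and Section 4 explains how the proofs are built. Section 5 concludes. Complete proofs are in the appendix.

**Notations.** We write $h^*$ for the convex conjugate of $h$. The Moreau envelope of $g$ is $g_\eta(w):=\min_x\{g(x)+\frac1{2\eta}\|x-w\|^2\}$, and $\mathrm{prox}_{\eta g}(w)$ is the corresponding minimizer.

## 2 Background

### 2.1 Theoretical results on nested methods

Schmidt, Le Roux and Bach [4] and Villa et al. [5] preserve the rate of FISTA by imposing inner errors that decay polynomially in $k$. The inner work then grows with the target accuracy $\zeta$. The same is true of the optimized schedules of [11]. Under a quadratic growth condition on the inner problem, Li and Wang [10] recently obtained a total of $\mathcal O(\zeta^{-1/2}\log\zeta^{-1})$ inner iterations. Relative error criteria, such as those studied in [12], compare a primal-dual gap with the length of the outer step. They must be enforced by the inner loop and do not follow from (3).

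Fewer results cover a fixed inner budget. Beck and Teboulle [2] observed that FISTA can fail with a fixed number of cold-started inner iterations. Chen and Loris [6] proved convergence without momentum for any fixed number of warm-started dual proximal gradient steps. Their method averages the inner primal iterates, whereas Algorithm 1 keeps the last one, as in [2]. Bonettini, Prato and Rebegoldi [9] added extrapolation under restrictions on the inertial parameters, and obtained an ergodic $\mathcal O(1/k)$ rate.

Other works change the algorithm. Catalyst [13] and RECAPP [14] warm start primal solvers inside an accelerated proximal point method. The latter removes a logarithmic factor through randomized debiasing. Condat, Sadiev and Richtárik [15] design an accelerated primal-dual splitting that exploits dual strong convexity.

For quadratic problems without momentum, our constant is already known. The accuracy $1/3=\sqrt{1/9}$ appears in the theory of the nonlinear inexact Uzawa method, introduced in [16] and refined in [17, 18]. The related step size limit $4/3$ appears in primal-dual splitting [19]. We claim no novelty for these cases.

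### 2.2 Error feedback

The method $\mathrm{EF}^{21}$ [8] iterates $x_{k+1}=x_k-\eta\sigma_k$ on a smooth function $\varphi$. It updates its gradient estimate by $\sigma_k=\sigma_{k-1}+\mathcal C(\nabla\varphi(x_k)-\sigma_{k-1})$. For a contractive compressor $\mathcal C$, this gives

$$\|\sigma_k-\nabla\varphi(x_k)\|^2\le\epsilon\,\|\sigma_{k-1}-\nabla\varphi(x_k)\|^2. \tag{4}$$

Now take $f=0$ and $\beta_k=0$ in Algorithm 1, and let $h$ be the indicator of $\{0\}$. Then (3) is exactly (4), with $\varphi=g_\eta$ and $\sigma_k=K^\top u_k$.

We borrow two ideas from [7], whose multi-agent sequel is [20]. The first is to treat the contraction as one more inequality satisfied by an adversary, and to combine it without loss with the interpolation inequalities [21]. The second is the form of the worst case: a one-dimensional quadratic, with a compressor that *overshoots* by the factor $1+\sqrt\epsilon$.

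The results of [7] do not apply directly here. They assume strong convexity, and involve neither momentum nor a composite objective. Moreover, $D$ is not a squared distance in general.

### 2.3 Definitions & Notation

**Assumption 2.** The function $f$ is convex and $L$-smooth, and $0<\eta\le1/L$. The function $h$ is closed, proper and convex. Problem (1) has a minimizer $x_\star$, with finite value $F_\star$.

By Fenchel duality [28], $\sup_u\psi(w,u)=g_\eta(w)$. We denote the exact proximal point by $\hat x_{k+1}:=\mathrm{prox}_{\eta g}(w_k)$. It is never computed during the iterations.

**Lyapunov functions.** The iterate $x_k$ can lie outside $\operatorname{dom}g$, so $F(x_k)$ cannot appear in a Lyapunov function. We use instead the *model value*

$$m_k:=f(y_k)-\tfrac\eta2\|\nabla f(y_k)\|^2+\psi(w_k,u_k)-F_\star .$$

We also set

$$D_k:=D(w_k,u_k),\qquad \Gamma_k:=\psi(w_k,u_k)-\psi(w_k,u_{k-1}),\qquad \phi_k:=m_k+D_k .$$

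Thus $\Gamma_k$ is the progress made by the $k$-th inner loop, and $\phi_k+F_\star$ is the forward-backward envelope [22] at $y_k$. Smoothness of $f$ gives

$$\phi_k\ge F(\hat x_{k+1})-F_\star\ge0,\qquad\text{and hence}\qquad m_k\ge-D_k. \tag{5}$$

## 3 Main results

Table 1 summarizes the results. Each condition is necessary and sufficient for convergence over all problems and inner solvers satisfying Assumptions 1 and 2.

| Outer method | Momentum | Exact condition |
|---|---|---|
| Proximal gradient | $0$ | $\epsilon<1/9$ |
| Constant momentum | $\beta\in[0,1)$ | $\epsilon<(3+4\beta)^{-2}$ |
| FISTA | $\frac{k-1}{k+2}$ | $\epsilon\le1/49$ |

*Table 1: Contraction required of a warm-started inner loop.*

### 3.1 Exact threshold for FISTA

**Theorem 1.** *Run Algorithm 1 with $\beta_k=\frac{k-1}{k+2}$ under Assumptions 1 and 2, with $\epsilon\le1/49$. Let $\Delta:=\frac1\eta\|x_0-x_\star\|^2+16D_0$. Then, for all $k\ge1$,*

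$$F(\hat x_{k+1})-F_\star\le\phi_k\le\frac{16\Delta}{(k+2)^2},\qquad \frac1{2\eta}\|x_{k+1}-\hat x_{k+1}\|^2\le D_k\le\frac{\Gamma_k}{48}\le\frac{4\Delta}{(k+2)^2}. \tag{6}$$

*Moreover, $(x_k)$ converges to a minimizer of $F$.*

The proof is in Appendix B.1. The decay of the inner errors in (6) is a conclusion of the theorem, whereas [4, 5] assume such a decay.

### 3.2 Exact threshold for constant momentum

**Theorem 2.** *Run Algorithm 1 with $\beta_k=\beta\in[0,1)$ under Assumptions 1 and 2, with $\epsilon<(3+4\beta)^{-2}$. Then $(x_k)$ converges to a minimizer of $F$, and*

$$\sum_{k\ge0}\big(F(\hat x_{k+1})-F_\star+D_k\big)<\infty .$$

The proof is in Appendix B.2.

### 3.3 Tightness

**Theorem 3.** *Let $\eta>0$ and $\epsilon\in(0,1)$. In each of the following cases, there are a one-dimensional problem, an initialization and an inner solver that satisfy Assumptions 1 and 2 and have the stated behavior.*

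1. *If $\beta_k\in[0,1]$, $\beta_k\to\beta$ and $\epsilon>(3+4\beta)^{-2}$, then $|x_k|$, $F(x_k)$ and $F(\hat x_k)$ grow exponentially.*
2. *If $\beta_k=\beta\in[0,1)$ and $\epsilon=(3+4\beta)^{-2}$, then $(x_k)$ does not converge.*

The case $\beta=1$ of the first item covers FISTA. In these examples, the inner solver takes one gradient step of length $1+\sqrt\epsilon$ times the inverse of the inner smoothness constant. This is the overshooting compressor of [7].

Short inner steps do not remove the need for a contraction condition.

**Proposition 1.** *Fix $\eta>0$, an integer $M\ge1$ and $c\in(0,2)$. Let the inner solver take $M$ proximal gradient steps of length $c/(\eta\|K\|^2)$. There are a two-dimensional problem satisfying Assumption 2 and an initialization for which Algorithm 1 with $\beta_k=\frac{k-1}{k+2}$ is unbounded.*

Both statements are proved in Appendix B.3.

### 3.4 Two ways to meet the threshold

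The first way is a fixed budget. Let $h$ be the support function of a nonempty polytope $P$. This covers $\|Kx\|_1$, and hence anisotropic total variation and the generalized lasso. By Hoffman's lemma [26], there is a constant $H>0$, depending only on $K$ and $P$, such that

$$\operatorname{dist}\big(u,\{u'\in P:K^\top u'=\sigma\}\big)\le H\|K^\top u-\sigma\|\qquad\text{for all }u\in P,\ \sigma\in K^\top P. \tag{7}$$

**Corollary 1.** *In this setting, and under Assumption 2, let the inner solver run $M=\lceil14H\|K\|\rceil$ iterations of the accelerated projected gradient method [1]. Then Theorem 1 applies. A point $x$ with $F(x)-F_\star\le\zeta$ is obtained with $\mathcal O(\zeta^{-1/2})$ inner iterations in total.*

The budget $M$ does not depend on $f$, the step size, the initialization or $\zeta$. For these regularizers, this removes the logarithmic factor of [10]. The constant $H$ can be large, so we do not propose $M$ as a practical tuning.

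The second way is a stopping rule, which needs no polyhedrality. The inner duality gap is

$$G(w,u):=h(Kx)+h^*(u)-\langle u,Kx\rangle,\qquad\text{where }x=w-\eta K^\top u .$$

**Corollary 2.** *Under Assumption 2, run Algorithm 1 with $\beta_k=\frac{k-1}{k+2}$. Suppose that each inner loop stops at a point with*

$$G(w_k,u_k)\le\tfrac1{48}\big(\psi(w_k,u_k)-\psi(w_k,u_{k-1})\big).$$

*Then Theorem 1 applies, and $F(x_{k+1})-F_\star\le20\Delta/(k+2)^2$ for all $k\ge1$.*

The corollaries are proved in Appendix B.4.

## 4 Methodology

**Locating the threshold.** Following [7], we first let the inner solver overshoot on a scalar quadratic. The iterates then alternate in sign. Their amplitude is sustained exactly when $\sqrt\epsilon\,(3+4\beta)=1$. A matching proof can only use inequalities that are tight on this oscillation, and this guides the choice of multipliers.

**Charging errors to progress.** By (3), every error term is bounded by the inner progress $\Gamma_k$ (Lemma 1). Progress raises the model value, so it is in turn bounded through a second difference of $(m_k)$ (Lemma 3). Adding this relation to the usual proof replaces the function value by a weighted average of two consecutive model values. For FISTA, the resulting Lyapunov function is

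$$\mathcal V_k:=(k+2)(3k+7)\,m_k+k(k+2)\,m_{k-1}+\frac8\eta\Big\|x_{k+1}+\frac k2(x_{k+1}-x_k)-x_\star\Big\|^2. \tag{8}$$

**Keeping the full step size.** To allow $\eta=1/L$, we also use the interpolation inequality between $y_{k-2}$ and $y_k$. It takes a simple form in the variables $w_k$, which are those of the backward-forward method [29].

At $\epsilon=1/49$, the coefficients of $k^2\Gamma_k$ and $k\Gamma_k$ both cancel. Only a constant multiple of $\Gamma_k$ remains, and a Grönwall argument absorbs it. This is why FISTA converges at its threshold, while constant momentum does not.

## 5 Conclusion

Viewing warm starts as error feedback gives the exact contraction that a nested proximal gradient method requires. Each inner loop must reduce its suboptimality by a factor greater than $9$ without momentum, and by a factor of at least $49$ for FISTA.

These thresholds are worst cases over all contractive solvers, and a particular solver may tolerate more. Two questions remain:

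- *What is the threshold for a specific inner method, such as projected gradient with short steps?*
- *What is the best constant in (6), as a function of $\epsilon$?*

## References

[1] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.

[2] A. Beck and M. Teboulle. Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. *IEEE Trans. Image Process.*, 2009.

[3] A. Chambolle and C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *J. Optim. Theory Appl.*, 2015.

[4] M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.

[5] S. Villa, S. Salzo, L. Baldassarre and A. Verri. Accelerated and inexact forward-backward algorithms. *SIAM J. Optim.*, 2013.

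[6] J. Chen and I. Loris. On starting and stopping criteria for nested primal-dual iterations. *Numer. Algorithms*, 2019. arXiv:1806.07677.

[7] D. Berg Thomsen, A. Taylor and A. Dieuleveut. Tight analyses of first-order methods with error feedback. arXiv:2506.05271, 2025.

[8] P. Richtárik, I. Sokolov and I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.

[9] S. Bonettini, M. Prato and S. Rebegoldi. A nested primal–dual FISTA-like scheme for composite convex optimization problems. *Comput. Optim. Appl.*, 2023.

[10] H. Li and X. Wang. A near-optimal total complexity for the inexact accelerated proximal gradient method via quadratic growth. arXiv:2604.04551, 2026.

[11] P. Machart, S. Anthoine and L. Baldassarre. Optimal computational trade-off of inexact proximal methods. arXiv:1210.5034, 2012.

[12] M. Barré, A. Taylor and F. Bach. Principled analyses and design of first-order methods with inexact proximal operators. *Math. Program.*, 2023.

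[13] H. Lin, J. Mairal and Z. Harchaoui. Catalyst acceleration for first-order convex optimization: from theory to practice. *JMLR*, 2018.

[14] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. RECAPP: Crafting a more efficient catalyst for convex optimization. *ICML*, 2022.

[15] L. Condat, A. Sadiev and P. Richtárik. A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245, 2026.

[16] J. H. Bramble, J. E. Pasciak and A. T. Vassilev. Analysis of the inexact Uzawa algorithm for saddle point problems. *SIAM J. Numer. Anal.*, 1997.

[17] X.-L. Cheng. On the nonlinear inexact Uzawa algorithm for saddle-point problems. *SIAM J. Numer. Anal.*, 2000.

[18] Q. Hu and J. Zou. Two new variants of nonlinear inexact Uzawa algorithms for saddle-point problems. *Numer. Math.*, 2002.

[19] Z. Li and M. Yan. New convergence analysis of a primal-dual algorithm with large stepsizes. *Adv. Comput. Math.*, 2021.

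[20] D. Berg Thomsen, A. Taylor and A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.

[21] A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

[22] L. Stella, A. Themelis and P. Patrinos. Forward–backward quasi-Newton methods for nonsmooth optimization problems. *Comput. Optim. Appl.*, 2017.

[23] U. Jang and E. K. Ryu. Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. Preprint, 2025.

[24] R. I. Boţ, J. Fadili and D.-K. Nguyen. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. Preprint, 2025.

[25] F. Alvarez and H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.*, 2001.

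[26] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.

[27] I. Necoara, Y. Nesterov and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Math. Program.*, 2019.

[28] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[29] H. Attouch, J. Peypouquet and P. Redont. Backward–forward algorithms for structured monotone inclusions in Hilbert spaces. *J. Math. Anal. Appl.*, 2018.

## Organization of the appendix

Appendix A collects the inequalities shared by the two convergence proofs. Appendix B proves the results of Section 3, then records two extensions. No step relies on numerical computation.

## A Basic inequalities

Replacing $(f,h,u)$ by $(\eta f,\eta h,\eta u)$ and the step size by $1$ leaves $x_k,y_k,w_k$ unchanged. It multiplies all function values and gaps by $\eta$. We therefore assume that **$\eta=1$ and $f$ is $1$-smooth**.

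Let $a_k:=\nabla f(y_k)$ and $\sigma_k:=K^\top u_k$. The affine function $\gamma_k(x):=\langle\sigma_k,x\rangle-h^*(u_k)$ satisfies $\gamma_k\le g$, and

$$\psi(w,u_k)=\gamma_k(w)-\tfrac12\|\sigma_k\|^2=\min_x\big\{\gamma_k(x)+\tfrac12\|x-w\|^2\big\}. \tag{9}$$

The minimum is attained at $w-\sigma_k$. Define $s_k:=a_k+\sigma_k$ for $k\ge0$. For $k\ge1$, define

$$p_k:=a_k+\sigma_{k-1},\qquad \delta_k:=\sigma_k-\sigma_{k-1},\qquad v_k:=x_k-x_{k-1},\qquad e_k:=\gamma_k(x_k)-\gamma_{k-1}(x_k).$$

Then $\delta_k=s_k-p_k$ and $a_k-a_{k-1}=p_k-s_{k-1}$. The updates give

$$x_{k+1}=y_k-s_k,\qquad v_{k+1}=\beta_kv_k-s_k,\qquad w_k-w_{k-1}=v_{k+1}+\delta_k=\beta_kv_k-p_k. \tag{10}$$

### A.1 The inner loop

**Lemma 1.** *Let $q:=\sqrt\epsilon$. For all $k\ge1$ and $\alpha\ge1$,*

$$\tfrac12\|x_{k+1}-\hat x_{k+1}\|^2\le D_k\le\frac{q^2}{1-q^2}\,\Gamma_k,\qquad \|\delta_k\|^2\le2\,\frac{1+q}{1-q}\,\Gamma_k, \tag{11}$$

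$$e_k\le\alpha D_{k-1}+\frac1{2\alpha}\|\delta_k\|^2. \tag{12}$$

*Proof.* Let $\hat x=\mathrm{prox}_g(w)$. Expanding the quadratic in (9) around its minimizer gives

$$D(w,u_k)=\big[g(\hat x)-\gamma_k(\hat x)\big]+\tfrac12\|w-\sigma_k-\hat x\|^2, \tag{13}$$

and the bracket is nonnegative. Taking $w=w_k$ proves the first inequality of (11).

Write $\tilde D:=D(w_k,u_{k-1})$. By (3), $D_k\le q^2\tilde D$ and $\Gamma_k=\tilde D-D_k\ge(1-q^2)\tilde D$. Applying (13) at $w_k$ to both $u_k$ and $u_{k-1}$ gives

$$\|\delta_k\|\le\sqrt{2\tilde D}+\sqrt{2D_k}\le(1+q)\sqrt{2\tilde D}.$$

The rest of (11) follows. Finally, $\gamma_k\le g$ and Young's inequality give

$$
\begin{aligned}
e_k&=\gamma_k(\hat x_k)-\gamma_{k-1}(\hat x_k)+\langle\delta_k,x_k-\hat x_k\rangle\\
&\le\big[g(\hat x_k)-\gamma_{k-1}(\hat x_k)\big]+\tfrac\alpha2\|x_k-\hat x_k\|^2+\tfrac1{2\alpha}\|\delta_k\|^2 .
\end{aligned}
$$

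By (13), the first two terms sum to at most $\alpha D_{k-1}$. ∎

### A.2 The outer loop

Let $\tilde f_k:=f(y_k)-\frac12\|a_k\|^2$, so that $m_k=\tilde f_k+\psi(w_k,u_k)-F_\star$. The interpolation inequalities for a convex $1$-smooth function read

$$I_{i,j}:=f(y_i)-f(y_j)-\langle a_j,y_i-y_j\rangle-\tfrac12\|a_i-a_j\|^2=\tilde f_i-\tilde f_j-\langle a_j,w_i-w_j\rangle\ge0 .$$

Write $b_k:=I_{k-1,k}$ and $c_k:=I_{k,k-1}$. Then

$$\tilde f_k-\tilde f_{k-1}=\langle a_k,w_k-w_{k-1}\rangle-b_k=\langle a_{k-1},w_k-w_{k-1}\rangle+c_k. \tag{14}$$

Convexity of $f$ and $\gamma_k\le g$ also give

$$r_k:=F_\star-f(y_k)-\langle a_k,x_\star-y_k\rangle-\gamma_k(x_\star)\ge0 .$$

**Lemma 2.** *The first identity below holds for $k\ge0$, and the other two hold for $k\ge1$:*

$$m_k+r_k=\langle s_k,x_{k+1}-x_\star\rangle+\tfrac12\|s_k\|^2=\tfrac12\|y_k-x_\star\|^2-\tfrac12\|x_{k+1}-x_\star\|^2, \tag{15}$$

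$$m_k-m_{k-1}=\langle s_k,v_{k+1}\rangle+\tfrac12\|s_k\|^2-\tfrac12\|p_k\|^2-b_k+e_k, \tag{16}$$

$$m_k-m_{k-1}=\Gamma_k+c_k+\langle s_{k-1},\beta_kv_k-p_k\rangle. \tag{17}$$

*Proof.* By the definitions,

$$m_k+r_k=\langle a_k,y_k-x_\star\rangle+\langle\sigma_k,w_k-x_\star\rangle-\tfrac12\|a_k\|^2-\tfrac12\|\sigma_k\|^2=\langle s_k,y_k-x_\star\rangle-\tfrac12\|s_k\|^2 .$$

Since $y_k=x_{k+1}+s_k$, this is (15).

Next, $\psi(w_k,u_k)=\gamma_k(x_{k+1})+\frac12\|\sigma_k\|^2$. Hence

$$\psi(w_k,u_k)-\psi(w_{k-1},u_{k-1})=\langle\sigma_k,v_{k+1}\rangle+e_k+\tfrac12\|\sigma_k\|^2-\tfrac12\|\sigma_{k-1}\|^2 .$$

Adding the first form of (14), with $w_k-w_{k-1}=v_{k+1}+\delta_k$, gives (16).

The same difference of dual values also equals $\Gamma_k+\langle\sigma_{k-1},w_k-w_{k-1}\rangle$. Adding the second form of (14), with $w_k-w_{k-1}=\beta_kv_k-p_k$, gives (17). ∎

**Lemma 3.** *Let $k\ge2$, $\beta_k\ge0$ and $\lambda\in[0,1]$. Then*

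$$\beta_k(m_{k-1}-m_{k-2})-(m_k-m_{k-1})\le-\Gamma_k+\beta_ke_{k-1}+(1+\beta_k)b_k+T_k(\lambda), \tag{18}$$

*where*

$$T_k(\lambda):=\langle s_{k-1},p_k\rangle+\tfrac{\beta_k}2\big(\|s_{k-1}\|^2-\|p_{k-1}\|^2\big)+\lambda\langle p_k-s_{k-1},\,p_k+\beta_k\delta_{k-1}\rangle .$$

*If $\beta_1=0$, we also have $m_0-m_1=-\Gamma_1+b_1+\|p_1\|^2$.*

*Proof.* Put $d_k:=a_k-a_{k-1}=p_k-s_{k-1}$. By (14) and (10),

$$c_k=\langle d_k,\beta_kv_k-p_k\rangle-b_k. \tag{19}$$

Together with (17), this proves the last claim. For $k\ge2$, the same two relations give

$$0\le I_{k-2,k}=b_{k-1}+b_k+\langle d_k,w_{k-1}-w_{k-2}\rangle=b_{k-1}+b_k+\langle d_k,v_k+\delta_{k-1}\rangle .$$

Inserting this bound on $\langle d_k,v_k\rangle$ into (19) yields

$$-c_k\le\beta_kb_{k-1}+(1+\beta_k)b_k+\langle d_k,p_k+\beta_k\delta_{k-1}\rangle. \tag{20}$$

By (16) at index $k-1$ and (17) at index $k$, the left side of (18) equals

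$$-\Gamma_k-c_k+\langle s_{k-1},p_k\rangle+\beta_k\big(\tfrac12\|s_{k-1}\|^2-\tfrac12\|p_{k-1}\|^2-b_{k-1}+e_{k-1}\big).$$

Now use $-c_k\le-\lambda c_k$, then (20), and finally $b_{k-1},b_k\ge0$. ∎

## B Missing proofs

### B.1 Proof of Theorem 1

We may take $\epsilon=1/49$. Lemma 1 with $\alpha=8$ gives

$$D_k\le\tfrac1{48}\Gamma_k,\qquad \|\delta_k\|^2\le\tfrac83\Gamma_k,\qquad e_k\le8D_{k-1}+\tfrac1{16}\|\delta_k\|^2. \tag{21}$$

Set $R:=\|x_0-x_\star\|$, $A_k:=k(k+2)$ and $\omega_k:=(k+1)(k+2)$. Note that $\omega_k\beta_k=A_{k-1}$.

**Step 1: two identities.** Let $z_0:=x_0$ and $z_{k+1}:=x_{k+1}+\frac k2v_{k+1}$. By (10), $z_{k+1}=z_k-\frac{k+2}2s_k$. Expanding the squares and using (15) gives

$$2\|z_k-x_\star\|^2-2\|z_{k+1}-x_\star\|^2=2(k+2)(m_k+r_k)+A_k\big(\langle s_k,v_{k+1}\rangle+\tfrac12\|s_k\|^2\big).$$

Define $E_k:=(k+2)^2m_k+2\|z_{k+1}-x_\star\|^2$. Then $E_0=2R^2-4r_0$. For $k\ge1$, (16) gives

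$$E_k-E_{k-1}=-m_{k-1}-2(k+2)r_k+A_k\big(e_k-b_k-\tfrac12\|p_k\|^2\big). \tag{22}$$

Next define $U_k:=\omega_km_k-A_km_{k-1}$, with $U_0=2m_0$. Comparing coefficients shows that

$$U_k-U_{k-1}=m_{k-1}+\omega_k\big[(m_k-m_{k-1})-\beta_k(m_{k-1}-m_{k-2})\big], \tag{23}$$

where the term containing $\beta_1=0$ is absent for $k=1$.

The function (8) is $\mathcal V_k=4E_k-U_k$. By (5), $\mathcal V_0\le8R^2+2D_0-16r_0$.

**Step 2: one iteration.** We combine (22) with multiplier $4$ and (18) with multiplier $\omega_k$, taking $\lambda=1$. For this choice,

$$T_k(1)=\|p_k\|^2+\beta_k\big(\langle p_k,\delta_{k-1}\rangle-\tfrac12\|\delta_{k-1}\|^2\big).$$

The coefficient of $b_k$ is $-4A_k+\omega_k+A_{k-1}=-(2k^2+5k-1)<0$, so we drop this term. Using (23) and $-m_{k-1}\le D_{k-1}$, we obtain

$$\mathcal V_k-\mathcal V_{k-1}\le5D_{k-1}-8(k+2)r_k+4A_ke_k+A_{k-1}e_{k-1}-\omega_k\Gamma_k+Q_k, \tag{24}$$

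where

$$Q_k:=-(k-1)(k+2)\|p_k\|^2+A_{k-1}\big(\langle p_k,\delta_{k-1}\rangle-\tfrac12\|\delta_{k-1}\|^2\big).$$

For $k=1$, the last claim of Lemma 3 gives (24) with $Q_1=0$ and without the term $A_0e_0$.

For $k\ge1$, maximizing $Q_{k+1}$ over $p_{k+1}$ gives

$$Q_{k+1}\le-\frac{k(k+2)(k+4)}{4(k+3)}\|\delta_k\|^2\le-\frac{k^2+3k-1}4\|\delta_k\|^2 .$$

The second inequality uses $k(k+2)(k+4)=(k+3)(k^2+3k-1)+3$.

**Step 3: summation.** Fix $N\ge1$. Summing (24) over $1\le k\le N$ gives

$$
\begin{aligned}
\mathcal V_N+8\sum_{k=0}^N(k+2)r_k\le{}&8R^2+2D_0+5\sum_{k=0}^{N-1}D_k+4A_Ne_N-\omega_N\Gamma_N\\
&+\sum_{k=1}^{N-1}\Big[5A_ke_k-\tfrac{k^2+3k-1}4\|\delta_k\|^2-\omega_k\Gamma_k\Big].
\end{aligned}
$$

In $\mathcal V_N$, substitute $m_N=\phi_N-D_N$ and use $m_{N-1}\ge-D_{N-1}$. Bound each $e_k$ by (21). For $k\le N-2$, the term $D_k$ then has coefficient $5+40A_{k+1}$, apart from the extra $2D_0$. The term $D_{N-1}$ has coefficient $5+33A_N\le5+40A_N$. Therefore the quantity

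$$S_N:=(N+2)(3N+7)\phi_N+8\|z_{N+1}-x_\star\|^2+8\sum_{k=0}^N(k+2)r_k$$

satisfies

$$
\begin{aligned}
S_N\le{}&8R^2+127D_0+\sum_{k=1}^{N-1}\Big[(5+40A_{k+1})D_k+\tfrac{k^2-2k+4}{16}\|\delta_k\|^2-\omega_k\Gamma_k\Big]\\
&+(N+2)(3N+7)D_N+\tfrac14A_N\|\delta_N\|^2-\omega_N\Gamma_N .
\end{aligned}
\tag{25}
$$

All coefficients of $D_k$ and $\|\delta_k\|^2$ are positive, so we may apply (21). The $k$-th bracket is at most

$$\frac{(40k^2+160k+125)+(8k^2-16k+32)-(48k^2+144k+96)}{48}\,\Gamma_k=\frac{61}{48}\,\Gamma_k .$$

The second line of (25) is at most

$$-\frac{(N+2)(13N+41)}{48}\,\Gamma_N\le-\frac{(N+2)(N+3)}4\,\Gamma_N .$$

We conclude that

$$S_N+\frac{(N+2)(N+3)}4\,\Gamma_N\le B_N:=8\Delta+\frac{61}{48}\sum_{k=1}^{N-1}\Gamma_k. \tag{26}$$

**Step 4: the rate.** Since $S_N\ge0$, (26) gives

$$B_{N+1}\le\Big(1+\frac{61}{12(N+2)(N+3)}\Big)B_N .$$

We have $\sum_{N\ge1}\frac1{(N+2)(N+3)}=\frac13$ and $\exp(61/36)<6$. Hence $B_N\le48\Delta$ for all $N$. Inserting this in (26) yields $\phi_N\le16\Delta/(N+2)^2$ and $\Gamma_N\le192\Delta/(N+2)^2$. With (5) and (11), this proves (6).

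**Step 5: the iterates.** We adapt the argument given for exact methods in [23, 24]. By (26), $(z_k)$ is bounded. The definition of $z_{k+1}$ gives

$$(k+1)(k+2)x_{k+1}=k(k+1)x_k+2(k+1)z_{k+1},$$

and therefore

$$x_N=\frac2{N(N+1)}\sum_{k=1}^Nk\,z_k. \tag{27}$$

Thus $(x_k)$ is bounded. By (6) and lower semicontinuity of $F$, all its cluster points are minimizers.

Let $x'$ and $x''$ be cluster points. Let $r_k'$ and $r_k''$ denote $r_k$ for the choices $x_\star=x'$ and $x_\star=x''$. By (26), both $\sum(k+2)r_k'$ and $\sum(k+2)r_k''$ are finite. Moreover,

$$\langle z_{k+1}-z_k,x'-x''\rangle=-\tfrac{k+2}2\langle s_k,x'-x''\rangle=\tfrac{k+2}2(r_k'-r_k'') .$$

So $\langle z_k,x'-x''\rangle$ converges, and by (27) so does $\langle x_k,x'-x''\rangle$. Its limit equals both $\langle x',x'-x''\rangle$ and $\langle x'',x'-x''\rangle$. Hence $x'=x''$. ∎

### B.2 Proof of Theorem 2

The two coefficients in (11) are strictly increasing in $q$, and $q<1/(3+4\beta)$. Hence there is $\vartheta\in(0,1)$ such that

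$$D_k\le\frac{\vartheta\,\Gamma_k}{8(1+\beta)(1+2\beta)},\qquad \|\delta_k\|^2\le\frac{4(1+\beta)\vartheta}{1+2\beta}\,\Gamma_k. \tag{28}$$

Since $v_{k+1}+s_k=\beta v_k$, identity (16) reads

$$m_k+\tfrac12\|v_{k+1}\|^2=m_{k-1}+\tfrac12\|v_k\|^2-\tfrac{1-\beta^2}2\|v_k\|^2-\tfrac12\|p_k\|^2-b_k+e_k. \tag{29}$$

**Step 1: one iteration.** Define

$$\mathcal W_k:=(1+2\beta)m_k+\beta m_{k-1}+(1+\beta)\|v_{k+1}\|^2 .$$

We combine (29) with multiplier $2(1+\beta)$ and (18) with multiplier $1$. The coefficient of $b_k$ is negative. So for $k\ge2$,

$$\mathcal W_k-\mathcal W_{k-1}\le2(1+\beta)e_k+\beta e_{k-1}-\Gamma_k-(1-\beta)(1+\beta)^2\|v_k\|^2+T_k(\lambda)-(1+\beta)\|p_k\|^2. \tag{30}$$

Choose $\lambda:=\frac{3\beta}{1+2\beta}$ and $\ell:=\lambda\beta$. Both lie in $[0,1]$, and $\lambda+2\ell=3\beta$. Write $(s,p,p')$ for $(s_{k-1},p_{k-1},p_k)$. Then

$$
\begin{aligned}
T_k(\lambda)-(1+\beta)\|p'\|^2={}&(1-\beta)\big(\|s\|^2+\tfrac12\|p\|^2-\tfrac12\|p'\|^2\big)-\tfrac14\|s-p\|^2\\
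&-\big\|\tfrac12(s+p)+\ell(p'-s)\big\|^2-\big(\tfrac{1-\lambda}2+\ell(1-\ell)\big)\|p'-s\|^2 .
\end{aligned}
\tag{31}
$$

Indeed, using $\lambda+2\ell=3\beta$, both sides expand to

$$\big(\tfrac\beta2-\ell\big)\|s\|^2-\tfrac\beta2\|p\|^2+(\lambda-1-\beta)\|p'\|^2+\ell\langle s,p\rangle+(1-\lambda+\ell)\langle s,p'\rangle-\ell\langle p,p'\rangle .$$

The second line of (31) is nonpositive, and we drop it.

**Step 2: summation.** We have $\|s_k\|^2=\|\beta v_k-v_{k+1}\|^2\le(1+\beta)(\beta\|v_k\|^2+\|v_{k+1}\|^2)$. Hence

$$(1-\beta)\sum_{k=2}^N\|s_k\|^2\le(1-\beta)(1+\beta)^2\sum_{k=2}^N\|v_k\|^2+(1+\beta)\|v_{N+1}\|^2 .$$

Below, $C$ and $C'$ denote finite constants independent of $N\ge3$. Summing (30) over $2\le k\le N$ and using the last inequality gives

$$
\begin{aligned}
(1+2\beta)m_N+\beta m_{N-1}\le{}&C+\sum_{k=2}^{N-1}\Big[(2+3\beta)e_k-\tfrac14\|\delta_k\|^2-\Gamma_k\Big]\\
&+2(1+\beta)e_N-\Gamma_N-(1-\beta)\big(\|s_N\|^2+\tfrac12\|p_N\|^2\big).
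\end{aligned}
$$

Now use $\|s_N\|^2+\frac12\|p_N\|^2\ge\frac14\|\delta_N\|^2$, the bound (5), and (12) with $\alpha=4(1+\beta)$. The coefficient of $D_{N-1}$ is $2(1+\beta)\alpha+\beta\le(2+3\beta)\alpha$. We get

$$
\begin{aligned}
0\le{}&C'+\sum_{k=2}^{N-1}\Big[4(1+\beta)(2+3\beta)D_k+\tfrac\beta{8(1+\beta)}\|\delta_k\|^2-\Gamma_k\Big]\\
&+(1+2\beta)D_N+\tfrac\beta4\|\delta_N\|^2-\Gamma_N .
\end{aligned}
$$

By (28), each bracket is at most

$$\Big(\vartheta\,\frac{(2+3\beta)+\beta}{2(1+2\beta)}-1\Big)\Gamma_k=-(1-\vartheta)\Gamma_k .$$

The second line is at most $(\frac18+\frac23-1)\Gamma_N\le0$. Thus $\sum\Gamma_k<\infty$. By (28), $\sum D_k$ and $\sum\|\delta_k\|^2$ are finite too.

**Step 3: the iterates.** By (12), the positive parts of $e_k$ are summable. By (5), $(m_k)$ is bounded below. So (29) gives $\sum\|v_k\|^2<\infty$.

We finish as in [25]. Let $\theta_k:=\|x_k-x_\star\|^2$ and $t_k:=\theta_k-\beta\theta_{k-1}$. We have

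$$\|y_k-x_\star\|^2=(1+\beta)\theta_k-\beta\theta_{k-1}+\beta(1+\beta)\|v_k\|^2 .$$

Hence (15) yields

$$t_{k+1}+2\phi_k\le t_k+2D_k+\beta(1+\beta)\|v_k\|^2 .$$

The last two terms are summable, so $(t_k)$ is bounded above. Since $\beta<1$, $(\theta_k)$ is bounded, and so $(t_k)$ is bounded below. It follows that $(t_k)$ converges and $\sum\phi_k<\infty$. By (5), this proves the summability claim.

Since $\theta_k=t_k+\beta\theta_{k-1}$, the sequence $(\theta_k)$ converges, and this holds for every minimizer $x_\star$. Every cluster point of $(x_k)$ is a minimizer, because $\phi_k\to0$ and $x_k-\hat x_k\to0$. Choosing $x_\star$ to be a cluster point gives $\theta_k\to0$. ∎

### B.3 Proofs of the lower bounds

**Proof of Theorem 3.** Take $f=0$, $K=1$ and $h^*(u)=\frac{1-\rho}{2\rho}u^2$, with $\rho\in(0,1]$. For $\rho<1$, this means $F(x)=\frac\rho{2(1-\rho)}x^2$. For $\rho=1$, $F$ is the indicator of $\{0\}$. In both cases,

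$$D(w,u)=\frac{(u-\rho w)^2}{2\rho},\qquad \hat x_{k+1}=(1-\rho)y_k .$$

With $q=\sqrt\epsilon$, define the inner solver by

$$u_k=u_{k-1}+(1+q)(\rho w_k-u_{k-1}).$$

It satisfies (3) with equality. Put $q':=(1+q)\rho-1$, and take $\rho$ close enough to $1$ that $q'>0$. Since $w_k=y_k$ and $u_{k-1}=y_{k-1}-x_k$, we get

$$x_{k+1}=-q'y_k+q(y_{k-1}-x_k).$$

Start from $x_0=1$ and $u_0=2$, so that $x_1=-1$. Let $\xi_k:=(-1)^kx_k$ and $\pi_k:=(-1)^ky_k$. Then $\xi_0=\xi_1=\pi_0=1$, and for $k\ge1$,

$$\pi_k=(1+\beta_k)\xi_k+\beta_k\xi_{k-1},\qquad \xi_{k+1}=q'\pi_k+q(\pi_{k-1}+\xi_k).$$

By induction, $\pi_k\ge\xi_k>0$ for all $k$. For $k\ge2$, it follows that

$$\xi_{k+1}\ge\big[q'(1+2\beta_k)+q(2+2\beta_{k-1})\big]\min\{\xi_k,\xi_{k-1},\xi_{k-2}\}.$$

In the first case, $q(3+4\beta)>1$. Choose $\rho<1$ so close to $1$ that the bracket has a limit larger than $1$. Then $\xi_k$ and $\pi_k$ grow exponentially, and so do $F(x_k)$ and $F(\hat x_k)$.

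In the second case, choose $\rho=1$. The bracket then equals $1$. So $\xi_k$ stays bounded away from zero while $x_k$ alternates in sign. ∎

**Proof of Proposition 1.** Take $f=0$, let $h$ be the indicator of $\{0\}\subset\mathbb R^2$, and let $K=\operatorname{diag}(1,\tau)$. Choose $\tau\in(0,1)$ so small that $q:=(1-c\tau^2)^M\in(\frac12,1)$.

The two coordinates evolve independently, and we consider only the second. Each inner step multiplies $w-\sigma$ by $1-c\tau^2$. Hence

$$x_{k+1}=q(y_k-\sigma_{k-1}),\qquad \sigma_k=y_k-x_{k+1}. \tag{32}$$

The state $X_k:=(x_k,x_{k-1},\sigma_{k-1})$ obeys $X_{k+1}=J_kX_k$, where

$$J_k\longrightarrow J:=\begin{pmatrix}2q&-q&-q\\1&0&0\\2(1-q)&-(1-q)&q\end{pmatrix}.$$

The characteristic polynomial of $J$ is $(1-q)z^3+q(z-1)^3$. Put $\nu:=((1-q)/q)^{1/3}\in(0,1)$. The roots are $(1+\nu)^{-1}\in(0,1)$ and a nonreal conjugate pair of modulus $\Lambda:=(1-\nu+\nu^2)^{-1/2}>1$.

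Choose real coordinates $(\xi,\chi)\in\mathbb R^2\times\mathbb R$ in which $J$ rotates $\xi$, scales it by $\Lambda$, and contracts $\chi$. Since $J_k\to J$, there is $k_0\ge2$ with the following property. For $k\ge k_0$, the matrix $J_k$ maps the cone $\{|\chi|\le\|\xi\|\}$ into itself, and on this cone it multiplies $\|\xi\|$ by at least $(1+\Lambda)/2$.

It remains to reach the cone. By (32), $X_{k+1}$ determines $y_k$ and $\sigma_{k-1}$. For $k\ge2$, it then determines $x_{k-1}$, because $\beta_k\ne0$. For $k=1$, it determines $x_0=x_1+\sigma_0$. So the linear map $(x_0,\sigma_0)\mapsto X_{k_0}$ is injective.

Its image is a plane, which contains a nonzero vector with $\chi=0$. For the corresponding initialization, $\|X_k\|$ grows exponentially. By (32), $(x_k)$ is then unbounded. ∎

### B.4 Proofs of the corollaries

**Proof of Corollary 1.** We use the standard restart argument [27]. On $P$, the function $\psi(w,\cdot)$ depends only on $K^\top u$, and it attains its maximum. By (13), its maximizers are exactly the points $u\in P$ with $K^\top u=\hat\sigma:=w-\mathrm{prox}_g(w)$. Let $\mathcal U$ be this set. By (7) and (13),

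$$\operatorname{dist}(u,\mathcal U)^2\le H^2\|K^\top u-\hat\sigma\|^2\le2H^2D(w,u).$$

The inner objective is $\|K\|^2$-smooth. By [1, Theorem 4.4], $M$ accelerated iterations started from $u$ reach a suboptimality of at most

$$\frac{2\|K\|^2\operatorname{dist}(u,\mathcal U)^2}{(M+1)^2}\le\frac{4H^2\|K\|^2}{(M+1)^2}\,D(w,u)\le\frac1{49}D(w,u).$$

So Theorem 1 applies, and $F(\hat x_{k+1})-F_\star\le\zeta/2$ for some $k=\mathcal O(\zeta^{-1/2})$.

Now call the inner solver $j$ more times at the same point $w_k$. By (13), the resulting primal point lies within $7^{-j}\sqrt{2D_k}$ of $\hat x_{k+1}$. The sequences $(\hat x_k)$ and $(D_k)$ are bounded, and $F$ is Lipschitz on bounded sets. So $j=\mathcal O(\log\zeta^{-1})$ suffices. The total is $M(k+j)=\mathcal O(\zeta^{-1/2})$ inner iterations. ∎

**Proof of Corollary 2.** By (9),

$$G(w_k,u_k)=g(x_{k+1})+\tfrac12\|x_{k+1}-w_k\|^2-\psi(w_k,u_k)\ge D_k .$$

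The stopping rule thus gives $48D_k\le\Gamma_k=D(w_k,u_{k-1})-D_k$. This is (3) with $\epsilon=1/49$.

By smoothness, $f(x_{k+1})\le\tilde f_k+\frac12\|x_{k+1}-w_k\|^2$. Therefore

$$F(x_{k+1})-F_\star\le m_k+G(w_k,u_k)\le\phi_k+\Gamma_k/48,$$

and (6) concludes the proof. ∎

### B.5 Extensions

**Randomized inner solvers.** Suppose that (3) holds only in conditional expectation. The function $D(\cdot,u)$ is nonnegative and $1$-smooth, so $D(w_k,u_{k-1})\le2D_{k-1}+\|w_k-w_{k-1}\|^2$. By induction, all quantities in the proof are integrable. The bounds (11) hold in expectation, by Minkowski's inequality. Inequality (25) holds pathwise, because its derivation does not use (3). Hence the bounds (6) hold in expectation.

**A third term.** As in [2, 6], let $g=h\circ K+h_0$, where $h_0$ is closed, proper and convex with a computable proximal operator. The update becomes $x_{k+1}=\mathrm{prox}_{h_0}(w_k-K^\top u_k)$. The inner objective becomes

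$$\psi(w,u)=\min_x\big\{\langle u,Kx\rangle-h^*(u)+h_0(x)+\tfrac12\|x-w\|^2\big\},$$

and we set $D(w,u):=g_1(w)-\psi(w,u)$.

Add to $\gamma_k$ the affine function that supports $h_0$ at $x_{k+1}$ with slope $w_k-K^\top u_k-x_{k+1}$. The result is an affine minorant of $g$ with slope $w_k-x_{k+1}$. Its gap, computed from (9), equals $D(w_k,u_k)$ at $w_k$, and is at least $D(w_{k+1},u_k)$ at $w_{k+1}$. These minorants therefore inherit (3). The proofs of Theorems 1 and 2 use nothing else about the inner solver, so both theorems hold in this setting.
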